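# Verifying versus Computing Solution Concepts in Supermodular Coalitional Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution concept is *verifiable* on a class of coalitional games if, in every game of the class, the values of a few well-chosen coalitions determine the solution. Min–max theorems give guarantees of this kind without saying how to find the coalitions. We ask whether verifiability alone implies that the solution can be computed with few queries to a value oracle, when computation between queries is free.

We prove that it does on every convex set of bounded games, such as the bounded supermodular games, provided that verification tolerates small errors. If $k$ coalition values, each known to within $\delta$, always determine the solution of an $n$-player game to within $\varepsilon$, then a randomized algorithm finds it to within $9\varepsilon$ using $\mathrm{poly}(n,k,1/\delta)$ queries.

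This result is qualitatively tight, already for monotone supermodular games. Deterministic algorithms may need $2^{\Omega(n)}$ queries, $1/\delta$ cannot be replaced by $\log(1/\delta)$, and convexity of the class cannot be dropped. With no tolerance, a property that is always verifiable from $O(n)$ values can require $2^{\Omega(n)}$ randomized queries. As a consequence, some isomorphism-invariant property of matroids has a good characterization but no polynomial oracle algorithm. On the class of all bounded monotone games, in contrast, $\mathrm{poly}(n,k,\log(1/\delta))$ deterministic queries always suffice.

## 1 Introduction

A coalitional game specifies what each group of players can earn by cooperating, and a solution concept recommends how the earnings should be shared. With $n$ players there are $2^n$ coalitions, so an efficient algorithm sees only a tiny part of the game. In the usual model it is given an oracle that reports the value of any coalition.

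There are two natural tasks in this model. One is to *compute* the solution, starting with no information about the game except its class. The other is to *verify* it. An arbitrator who knows the whole game points to a few coalitions whose values leave no other answer possible. Every deterministic algorithm supplies such evidence, namely the list of its queries. This paper is about the converse.

Our starting point is a remark of Liben-Nowell, Sharp, Wexler, and Woods [18]. In supermodular games the kernel can be computed exactly in polynomial time, while the Shapley value cannot. They offer the intuition that the kernel is tractable because it is "robust," being governed by only a few coalitions. We ask whether there is a theorem behind this intuition. *If a few coalitions always determine a solution concept, must a few queries suffice to compute it?* This is an oracle form of the question whether a good characterization, in the sense of Edmonds [8], entails a good algorithm. For supermodular games, the answer depends on whether the evidence survives small errors in the values.

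### 1.1 Related Work: Supermodular Games and Matroids

Supermodular games were introduced by Shapley [23]. The maximum of a supermodular function has a min–max formula [9], and polynomial-time algorithms came later [13, 21]. The kernel is a single point [19] and can also be found in polynomial time [10]. Liben-Nowell et al. [18] study the Shapley value of monotone supermodular games. It has a fully polynomial randomized approximation scheme, and they show that it has no deterministic one.

Oracle lower bounds are also known for matroid properties [17] and for submodular maximization [11]. These proofs, like those of [18], exhibit one instance that cannot be separated by a few queries from the instances with other answers. They therefore rule out verification as well, and do not bear on our question. We know of no earlier problem, defined on all supermodular games or on all matroids, whose answer is unique and easy to verify but exponentially hard to compute.

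### 1.2 Related Work: Certificates and Queries

When the values of an oracle are unconstrained, a property with certificates of size $k$ for both answers can be decided with $k^2$ deterministic queries [5, 24]; see the survey [6]. The proof rests on the fact that two contradictory certificates must disagree on a common query. This fact fails for supermodular games, where contradictions can arise through long chains of inequalities [4, 22].

In exact learning, certificates yield algorithms for arbitrary finite classes by repeatedly discarding a large share of the candidates [15, 16]. The resulting bounds contain the logarithm of the size of the class. That factor is exponential here, even for the integer-valued games used in [18].

Closest in spirit to our algorithms is that of Chen, Li, and Yannakakis [7], who find an approximate fixed point of an $\ell_\infty$-contraction with polynomially many queries by discarding candidate solutions. We use the same elimination idea for arbitrary solution concepts. Testing between two convex hypotheses by a separating functional is also standard [12]. Our task is to make one small sample refute a substantial share of exponentially many hypotheses.

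### 1.3 Our Results

Our main result (Theorem 6) says that tolerant verification implies efficient randomized computation, for every solution concept on every convex set of bounded games. In particular, every min–max theorem on such a set whose two sides are Lipschitz and depend on few coalitions yields an additive approximation scheme (Corollary 7).

Supermodular games show that the theorem cannot be strengthened in the obvious ways.

- Randomness is necessary. Deterministic algorithms may need $2^{\Omega(n)}$ queries even when $k=O(n)$ and $1/\delta=\mathrm{poly}(n)$ (Theorem 9).
- Tolerance is necessary. With $k=O(n)$ and zero or exponentially small $\delta$, randomized algorithms may need $2^{\Omega(n)}$ queries (Theorem 10).
- Convexity of the class cannot be dropped (Corollary 11).

It follows that an isomorphism-invariant property of $m$-element matroids can have short, efficiently checkable certificates for both answers and still require $2^{\Omega(m^{1/5})}$ rank queries (Theorem 12). On the class of all bounded monotone games the first two obstacles disappear, as long as values have bounded precision (Theorem 13).

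Our upper bounds count queries only and say nothing about running time. Our lower bounds are unconditional, but the hard solution concepts are constructed for the purpose.

Section 2 gives definitions, and Section 3 reviews the standard examples. Section 4 presents the general algorithm, Section 5 proves the lower bounds, and Section 6 treats monotone games.

## 2 Model and Definitions

A *game* on a set $N$ of $n$ players is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $S+i$ for $S\cup\{i\}$. A game is *monotone* if $v(S+i)\ge v(S)$ always holds. It is *supermodular* if every *second difference*
$$v(S+i+j)-v(S+i)-v(S+j)+v(S),\qquad i\ne j,\quad i,j\notin S,$$
is nonnegative. It is *bounded* if its values lie in $[-1,1]$.

A class of games on $N$ is *convex* if it is closed under convex combinations. (We never use "convex" as a synonym for supermodular.) The supermodular, submodular, superadditive, and monotone games each form a convex class. We write $\mathcal S_n$ for the convex class of monotone supermodular games with $v(N)\le 1$.

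**Definition 1.** A *solution concept* on a class $\mathcal K$ is a function $\Phi$ from $\mathcal K$ to a metric space. A *property* is a solution concept with values in $\{0,1\}$.

Thus $\Phi(v)$ may be an allocation, one player's payoff, or a distinguished coalition.

**Definition 2.** A set $Q$ of coalitions is an *$(\varepsilon,\delta)$-certificate* for $v\in\mathcal K$ if every $w\in\mathcal K$ with $|w(S)-v(S)|\le\delta$ for all $S\in Q$ satisfies $\mathrm{dist}(\Phi(w),\Phi(v))\le\varepsilon$.

**Definition 3.** The solution concept $\Phi$ is *$(k,\varepsilon,\delta)$-verifiable* if every $v\in\mathcal K$ has an $(\varepsilon,\delta)$-certificate with at most $k$ coalitions. We call $\delta$ the *tolerance*, and we always take $k\geq 1$.

An algorithm knows $\mathcal K$ and $\Phi$, and may ask for exact values of an unknown game $v\in\mathcal K$. Its cost is the number of queries.

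## 3 Verifying the Core and the Kernel

This section contains no new results. It restates familiar facts in the language of Section 2.

**The core.** Each ordering of the players gives a *marginal vector*, which pays every player her marginal contribution to her predecessors. The core of a supermodular game is the convex hull of these vectors [23]. Edmonds' theorem [9] states that
$$\max_{S\subseteq N}v(S)=\min_{x\in\mathrm{core}(v)}\sum_i\max(x_i,0).$$
A minimizing $x$ is a convex combination of at most $n$ marginal vectors. Their prefixes, together with a maximizing $S$, form a $(2n\delta,\delta)$-certificate for the maximum, of size at most $n^2+1$. Applied to the excess function $v(S)-\sum_{i\in S}z_i$, this verifies whether an efficient allocation $z$ is in the core.

**The kernel.** The best threat of player $i$ against player $j$ is the largest excess of a coalition that contains $i$ and omits $j$. Whether an allocation lies in the kernel depends only on the best threats, the singleton values, and $v(N)$. Each best threat is the maximum of a supermodular function, so the kernel is $(O(n^4),0,0)$-verifiable.

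The Shapley value is different. The proof of Theorem 5 in [18] exhibits a game whose exact Shapley value has no certificate of polynomial size.

## 4 Algorithms for Verifiable Solution Concepts

Let $\mathcal K$ be a class of bounded games, and let $\Phi$ be $(k,\varepsilon,\delta)$-verifiable on $\mathcal K$, with $\varepsilon\geq0$ and $0<\delta\le1$. There are far too many games to identify the one behind the oracle. There are far fewer certificates, so we search among those.

For each $w\in\mathcal K$, list a certificate $S_1,\dots,S_k$, with repetitions allowed, together with the integers $c_j=\lfloor w(S_j)/\delta\rfloor$. Call each list $x$ that arises a *hypothesis*. There are at most $2^\ell$ hypotheses, where
$$\ell=k\bigl(n+\log_2(4/\delta)\bigr).$$
For each hypothesis $x$, choose one game $w_x$ that gave rise to it. Define the *label* $\lambda_x=\Phi(w_x)$ and the set
$$\mathcal K_x=\{w\in\mathcal K:\ c_j\delta\le w(S_j)\le(c_j+1)\delta\ \text{ for all }j\}.$$
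These nonempty sets cover $\mathcal K$. Every game in $\mathcal K_x$ is within $\delta$ of $w_x$ on a certificate for $w_x$, so
$$\mathrm{dist}(\Phi(w),\lambda_x)\le\varepsilon\quad\text{for all }w\in\mathcal K_x.\tag{1}$$

A hypothesis $x$ is *true* if the unknown game $v$ lies in $\mathcal K_x$. A *cluster* is a set of hypotheses whose labels are pairwise within $4\varepsilon$. A distribution $\mu$ on hypotheses is *split* if it gives every cluster probability at most $1/2$. A *$\rho$-step* for $\mu$ is a procedure that queries $v$ and discards a set of hypotheses that has probability at least $\rho$ and contains no true hypothesis.

**Algorithm Eliminate.** Start with all hypotheses.

1. While the uniform distribution on the survivors is split, apply a $\rho$-step to it.
2. Take a cluster $A$ consisting of more than half of the survivors, and record the label $\lambda$ of one of its members. Let $B$ be the set of survivors whose labels are more than $4\varepsilon$ from every label in $A$. While both $A$ and $B$ have survivors, apply a $\rho$-step to the distribution that spreads probability $1/2$ uniformly over the survivors of each.
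3. If $B$ has no survivors, return $\lambda$. Otherwise go to line 1.

**Lemma 4.** *Given a $\rho$-step for every split distribution, Algorithm Eliminate takes $O(\ell^2/\rho)$ steps and returns a point within $9\varepsilon$ of $\Phi(v)$.*

*Proof.* No cluster meets both $A$ and $B$, so the distributions in line 2 are split. A true hypothesis always survives.

Each step in line 1 removes a $\rho$ fraction of the survivors, so there are $O(\ell/\rho)$ such steps in all. Each step in line 2 removes a $\rho$ fraction of the survivors of $A$ or of $B$, so one execution of line 2 takes $O(\ell/\rho)$ steps. If the algorithm then continues, all of $A$ has been discarded and the survivors have been halved. This happens at most $\ell$ times.

When the algorithm stops, no true hypothesis belonged to $B$. The label of a true hypothesis is therefore within $4\varepsilon$ of a label in $A$, and so within $8\varepsilon$ of $\lambda$. Now apply (1). □

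It remains to construct the steps. The idea is that the hypotheses of a split distribution cannot be represented by games that nearly agree. If they could, the *average* of those games would have a certificate of its own, and that certificate would force most of the labels together. Duality converts this disagreement into a single distribution of queries.

**Lemma 5.** *Suppose that $\mathcal K$ is convex and $\mu$ is split. For every $\beta\in(0,1)$, there is a randomized procedure with $O\bigl((k/\delta)^2(\ell+\log(1/\beta))\bigr)$ queries that performs a $\frac{\delta}{16k}$-step for $\mu$ with probability at least $1-\beta$.*

*Proof.* Put $\eta=\delta/(2k)$, and let $\mathbb E_x$ denote expectation over $x\sim\mu$. A *selection* $f$ picks a game $f_x\in\mathcal K_x$ for each $x$. Its average $\bar f=\mathbb E_x f_x$ lies in $\mathcal K$. We claim that every selection has a coalition $S$ with
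$$\mathbb E_x|f_x(S)-\bar f(S)|\ge\eta.\tag{2}$$
Suppose not, and let $Q$ be a certificate for $\bar f$ with $|Q|\le k$. By Markov's inequality and a union bound, with probability greater than $1/2$ the game $f_x$ is within $\delta$ of $\bar f$ throughout $Q$. For these $x$, the point $\Phi(f_x)$ is within $\varepsilon$ of $\Phi(\bar f)$, and by (1) it is within $\varepsilon$ of $\lambda_x$. These hypotheses therefore form a cluster, contradicting the assumption that $\mu$ is split.

A *test* is a pair $\tau=(S,\sigma)$, where $S$ is a coalition and $\sigma$ gives each hypothesis a sign $\sigma_x\in\{-1,1\}$. Writing $\bar\sigma=\mathbb E_x\sigma_x$, define
$$\tau_x(w)=(\sigma_x-\bar\sigma)\,w(S)\in[-2,2]\qquad(w\in\mathcal K).$$
For a selection $f$, and for the single game $v$, we have
$$\mathbb E_x\tau_x(f_x)=\mathbb E_x\,\sigma_x\bigl(f_x(S)-\bar f(S)\bigr),\qquad \mathbb E_x\tau_x(v)=0.\tag{3}$$
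By (2) and (3), every selection has a test with $\mathbb E_x\tau_x(f_x)\ge\eta$.

There are finitely many tests, and each $\mathcal K_x$ is convex. The vectors $(\mathbb E_x\tau_x(f_x))_\tau$ thus form a convex set, disjoint from the open orthant of vectors with all coordinates below $\eta$. A separating hyperplane has a nonnegative normal. Rescaling the normal gives a distribution $\pi$ on tests such that the functionals
$$L_x(w)=\mathbb E_{\tau\sim\pi}\,\tau_x(w)$$
satisfy $\mathbb E_xL_x(f_x)\ge\eta$ for every selection.

Let $t_x=\inf_{w\in\mathcal K_x}L_x(w)$. The games $f_x$ can be chosen separately, so $\mathbb E_xt_x\ge\eta$. On the other hand, $\mathbb E_xL_x(v)=0$ by (3). The gap $t_x-L_x(v)$ therefore has mean at least $\eta$, and it never exceeds $4$. Hence it is at least $\eta/2$ with probability at least $\eta/8$. For a true hypothesis the gap is at most $0$.

Draw $O(\eta^{-2}(\ell+\log(1/\beta)))$ independent tests from $\pi$ and query their coalitions. One query determines $\tau_x(v)$ for *all* $x$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ the sample means estimate every $L_x(v)$ with error less than $\eta/4$.

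Discard $x$ if its estimate is below $t_x-\eta/4$. This keeps every true hypothesis and removes every hypothesis with gap at least $\eta/2$. The removed set has probability at least $\eta/8=\delta/(16k)$. □

**Theorem 6.** *Let $\mathcal K$ be a convex class of bounded $n$-player games, and let $\Phi$ be $(k,\varepsilon,\delta)$-verifiable on $\mathcal K$, with $0<\delta\le1$. There is a randomized algorithm that, for every $v\in\mathcal K$, computes $\Phi(v)$ to within $9\varepsilon$ with probability at least $3/4$, using*
$$O\bigl((k\ell/\delta)^3\bigr)=\mathrm{poly}(n,k,1/\delta)$$
*queries.*

*Proof.* Run Algorithm Eliminate with the steps of Lemma 5, cutting it off after the $R=O(\ell^2k/\delta)$ steps allowed by Lemma 4. Take $\beta=1/(4R)$, so that all steps succeed with probability at least $3/4$. Since $\log R=O(\ell)$, each step uses $O(\ell k^2/\delta^2)$ queries. □

**Corollary 7.** *Suppose that a min–max formula*
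$$\Phi(v)=\max_{f\in\mathcal F}f(v)=\min_{g\in\mathcal G}g(v)$$
*holds on a convex class of bounded games. Suppose also that each function in $\mathcal F\cup\mathcal G$ depends on at most $k$ coalition values and is $\Lambda$-Lipschitz in the maximum norm, where $\Lambda\ge1$. Then for every $\varepsilon\in(0,1]$, a randomized algorithm computes $\Phi$ to within $\varepsilon$, with probability at least $3/4$, using $\mathrm{poly}(n,k,\Lambda,1/\varepsilon)$ queries.*

*Proof.* Let $f$ and $g$ be optimal for $v$. Every game $w$ in the class satisfies $f(w)\le\Phi(w)\le g(w)$, so the coalitions used by $f$ and $g$ form a $(\Lambda\delta,\delta)$-certificate. Apply Theorem 6 with $\delta=\varepsilon/(9\Lambda)$. □

## 5 Lower Bounds for Verifiable Solution Concepts

All of our lower bounds use one family of games. By prescribing $O(n)$ values, we force a supermodular game to contain a solution of an exponentially large linear system.

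The variables $y(\alpha)$ are indexed by *addresses* $\alpha$, which are binary strings of a fixed length. Let $\mathbf 0$ and $\mathbf 1$ be the two constant strings. A *system* is a set $\mathcal L$ of quadruples of addresses. A vector $y$ is a *$\xi$-solution* if $|y(\mathbf 0)|\le\xi$, $|y(\mathbf 1)-1|\le\xi$, and
$$y(\alpha)+y(\beta)\ge y(\gamma)+y(\kappa)-\xi\qquad\text{for all }(\alpha,\beta,\gamma,\kappa)\in\mathcal L.$$
A *solution* is a $0$-solution. Equations are expressed as pairs of inequalities, and the constants $0$ and $1$ by their addresses.

**Lemma 8.** *There is an absolute constant $C\ge1$ for which the following holds. Let $\mathcal L$ be recognized by a Boolean circuit with $s$ wires, inputs included. Let $n\ge Cs$ and $Y\ge1$ be integers, and put $V=80Yn^3$.*

*In polynomial time one can construct a table $\mathcal T$ of $O(n)$ coalitions with prescribed integer values, and a rule assigning a vector $y_v$ to every $n$-player game $v$. Each entry of $y_v$ is the difference of two fixed coalition values, plus a constant. Let $\mathrm{dev}(v)$ be the largest deviation of $v$ from a prescribed value. Then:*

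*(a) If $v$ is supermodular, then $y_v$ is a $(Cn\cdot\mathrm{dev}(v))$-solution.*

*(b) For every solution $y$ with entries in $[-Y,Y]$, there is a supermodular game $v^y$ with $\mathrm{dev}(v^y)=0$ and $y_{v^y}=y$. All of its marginal contributions are at least $2$, and $v^y(N)\le V$. Each value $v^y(S)$ is determined by $S$ and by four entries of $y$ whose addresses depend only on $S$. If $y$ is integral, so is $v^y$.*

*Proof.* The plan is to trap one player's marginal contribution between two known functions that coincide wherever an equation is to be enforced.

*Encoding the circuit.* Take a NAND circuit with $O(s)$ wires whose input is four addresses and a flag. With flag $1$ it accepts the quadruples in $\mathcal L$. With flag $0$ it accepts those of the forms
$$(\alpha,\mathbf 0,\alpha,\mathbf 0),\qquad(\alpha,\mathbf 0,\mathbf 0,\alpha),\qquad(\mathbf 0,\alpha,\alpha,\mathbf 0).\tag{4}$$
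Express the circuit by clauses, each requiring exactly one of its variables to be true, in the manner of [20]. A wire $w$ gets variables $w,\bar w$ and the clause $\{w,\bar w\}$. A gate with inputs $w,w'$ and output $w''$ gets four new variables and the clauses
$$\{t_{00},t_{01},w\},\quad\{t_{10},t_{11},\bar w\},\quad\{t_{00},t_{10},w'\},\quad\{t_{01},t_{11},\bar w'\},\quad\{t_{11},w''\}.$$
These force $t_{ij}$ to indicate the event $(w,w')=(i,j)$. The output wire gets a one-variable clause.

Let $Z$ be the set of occurrences of variables in clauses. By adding fresh one-variable clauses we arrange that $|Z|=n-3$. Let $\mathcal P$ partition $Z$ by variable, and let $\mathcal E$ partition it by clause. For $X\subseteq Z$, put
$$P(X)=\sum_{D\in\mathcal P}|X\cap D|\,|D\setminus X|,\qquad E(X)=\sum_{D\in\mathcal E}(|X\cap D|-1)^2.$$
Call $X$ *valid* if $P(X)=E(X)=0$. Valid sets correspond to satisfying assignments.

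Choose one occurrence of each input variable. This gives four disjoint sets $R_1,\dots,R_4\subseteq Z$ for the addresses and an element $z_0$ for the flag. Read $X_i=X\cap R_i$ as an address, and let $\mathrm{flag}(X)$ indicate whether $z_0\in X$. The tuples $(X_1,\dots,X_4,\mathrm{flag}(X))$ with $X$ valid are exactly the accepted inputs. Let $\mathcal R$ partition $Z$ into $R_1,\dots,R_4$ and singletons.

*The games.* Let $N=Z\cup\{a,b,p\}$, $L=4Y$, and $M=4Ln^2$. For a vector $y$ with $y(\mathbf 0)=0$ and $y(\mathbf 1)=1$, put
$$U(X)=\sum_{i=1}^4|X_i|^2,\qquad G(X)=y(X_1)+y(X_2)-y(X_3)-y(X_4).$$
For a coalition $S$, let $X=S\cap Z$ and $j=|S\cap\{a,b\}|$. Define $h(S)$ as follows, where each case is listed with an associated partition of $Z$.

| | $p\notin S$ | $p\in S$ |
|---|---|---|
| $j=0$ | $L\,E(X)$, with $\mathcal E$ | $-L\,P(X)$, with $\mathcal P$ |
| $j=1$ | $L\,U(X)$, with $\mathcal R$ | $L\,U(X)+G(X)$, with $\mathcal R$ |
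| $j=2$ | $-L\,P(X)$, with $\mathcal P$ | $L\,E(X)+L\,\mathrm{flag}(X)$, with $\mathcal E$ |

In each case $h$ is a sum of functions of the sets $X\cap D$, with $D$ ranging over the blocks of the associated partition.

Consider the graph that joins $a$ to $b$, and joins each of $a,b,p$ to every element of $Z$. Let $e(S)$ count its edges inside $S$, and define
$$v^y(S)=h(S)-h(\emptyset)+M\bigl(|S|+e(S)\bigr).\tag{5}$$

*The table.* Put $J_0=\emptyset$, $J_1=\{a\}$, and $J_2=\{a,b\}$. The six sets $J_j$ and $J_j+p$ correspond to the six cases above. For each such set $J$, the table contains $J$, $J\cup Z$, and $J\cup D$ for every block $D$ of the associated partition. When that partition is $\mathcal E$, it also contains $J+z$ for every $z\in Z$. The prescribed values are given by (5). They involve only $y(\mathbf 0)$ and $y(\mathbf 1)$, so they do not depend on $y$.

For any game $v$, define
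$$m_j(X)=v(J_j\cup X+p)-v(J_j\cup X)-M(1+|X|).$$
Let $g_i(\alpha)$ be the value of $m_1$ on the subset of $R_i$ that spells $\alpha$, and set $y_v=g_1$.

*Proof of (b).* In the game $v^y$ we have
$$m_0=-L(P+E),\qquad m_1=G,\qquad m_2=L(P+E+\mathrm{flag}).$$
In particular $y_{v^y}=y$. Since $|G|\le L$, we have $|h|\le Ln^2=M/4$. Thus every marginal contribution is at least $M/2\geq2$, and $v^y(N)\le5Mn=V$. The claims about integrality and dependence on $y$ are immediate from (5).

For supermodularity, there are three kinds of pairs of players.

- If the pair is an edge of the graph, its second differences are at least $M-4\max|h|\ge0$.
- If both players lie in $Z$, we need each of the six cases to be supermodular in $X$. The functions $E$, $-P$, and $U$ are sums of convex functions of cardinalities, and so are supermodular, while $\mathrm{flag}$ is additive. A second difference of $G$ vanishes unless both players lie in the same $R_i$. In that event it is at least $-L$, whereas $LU$ contributes $2L$.
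- If the pair is $\{p,a\}$ or $\{p,b\}$, we need $m_0\le m_1\le m_2$. For invalid $X$ this follows from $P+E\ge1$ and $|G|\le L$. For valid $X$ with flag $1$, we have $0\le G\le L$ because $y$ is a solution. For valid $X$ with flag $0$, we have $G=0$ by (4).

*Proof of (a).* Let $v$ be supermodular, and let $\approx$ denote equality up to $O(n\cdot\mathrm{dev}(v))$. Fix one of the six sets $J$, and let $f(X)=v(J\cup X)-v(J)$. With $D$ ranging over the associated partition, the quantity
$$f(X)-\sum_Df(X\cap D)$$
vanishes at $X=\emptyset$, and by supermodularity it is nondecreasing in $X$. At $X=Z$ it is a signed sum of $O(n)$ values on the table, and the corresponding sum of prescribed values is $0$. Hence
$$f(X)\approx\sum_Df(X\cap D)\qquad\text{for all }X\subseteq Z.\tag{6}$$

Let $X$ be valid. For $j\in\{0,2\}$, every value on the right of (6) is on the table, so $m_0(X)\approx0$ and $m_2(X)\approx L\,\mathrm{flag}(X)$. For $j=1$, the table prescribes $m_1=0$ on $\emptyset$ and on the singletons outside $R_1,\dots,R_4$. So (6) gives
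$$m_1(X)\approx g_1(X_1)+g_2(X_2)+g_3(X_3)+g_4(X_4).$$
Supermodularity gives $m_0\le m_1\le m_2$. Up to the stated error, the last sum is therefore nonnegative on $\mathcal L$ and zero on the quadruples (4).

The table also gives $g_i(\mathbf 0)\approx0$ and $g_1(\mathbf 1)\approx1$. The quadruples (4) now yield $g_1\approx g_2\approx-g_3\approx-g_4$ at every address. Substituting into the inequalities for $\mathcal L$ proves (a). □

Our two systems both describe mass moving through a layered network. Let $d$ be a large power of two. For $u\in\{0,1\}^d$, let $u^t$ be $u$ with bit $t\bmod d$ flipped. The variables are $y(u,t)$ for $0\le t\le T$, where $T\le2^d$. They are stored at addresses other than $\mathbf 0$ and $\mathbf 1$. Both systems contain the equations
$$y(u,t)+y(u^t,t)=y(u,t-1)+y(u^t,t-1)\qquad(1\le t\le T).\tag{7}$$
Comparing strings, incrementing $t$, and decoding $t\bmod d$ each take $O(d)$ wires. So for every large $n$, Lemma 8 applies to our systems with some $d=\Theta(n)$. In the solutions constructed below, unused addresses hold $0$.

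We must also define our solution concepts on games that disagree with the table. Write $[z]$ for $z$ clipped to $[0,1]$. Given $\xi>0$, put
$$\Lambda=2Cn/\xi,\qquad\chi(v)=[\,1-\Lambda\,\mathrm{dev}(v)\,].$$
Suppose that supermodular games $v$ and $w$ are within $\delta\le1/\Lambda$ on $\mathcal T$. Then $|\chi(v)-\chi(w)|\le\Lambda\delta$. If either of $\chi(v),\chi(w)$ is positive, then both games have deviation at most $2/\Lambda$. So by Lemma 8(a),
$$\chi(v)=\chi(w)=0,\quad\text{or}\quad y_v\text{ and }y_w\text{ are both }\xi\text{-solutions}.\tag{8}$$
We define $\Phi$ on all supermodular games, and pass to $\mathcal S_n$ by using $v\mapsto\Phi(Vv)$. This divides the tolerance by $V$.

We first show that Theorem 6 needs randomness. The adversary below uses a closure argument of the kind familiar from proof complexity on expanders [3].

**Theorem 9.** *For all large $n$, there is an $(O(n),\,O(1/n),\,\Omega(n^{-7}))$-verifiable solution concept $\Phi:\mathcal S_n\to[0,1]$ such that every deterministic algorithm computing $\Phi$ with error less than $1/2$ makes $2^{\Omega(n)}$ queries.*

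*Proof.* Take $T=Y=d$. The system consists of (7) and
$$y(u,0)+1\ge y(u',d)\qquad\text{for all }u,u'.\tag{9}$$
With $\xi=1/d$, define
$$\Phi(v)=\chi(v)\cdot\Bigl[\tfrac4d\min_uy_v(u,0)\Bigr].$$

*Verification.* Let $u_0$ minimize $y_v(\cdot,0)$, and let $u_1$ maximize $y_v(\cdot,d)$. The certificate consists of $\mathcal T$ and the four coalitions that determine these two entries. Let $w$ be within $\delta=1/(\Lambda d)$ of $v$ on the certificate. By (8), we may assume that $y_v$ and $y_w$ are $\xi$-solutions.

Summing (7) shows that the average of a layer changes by at most $\xi/2$ from one layer to the next. Hence $y_v(u_1,d)\ge y_v(u_0,0)-1$. Applying (9) to $y_w$, we obtain
$$y_v(u_0,0)+2\delta\ \ge\ \min_uy_w(u,0)\ \ge\ y_w(u_1,d)-1-3\xi\ \ge\ y_v(u_0,0)-3-2\delta.$$
Thus $|\Phi(v)-\Phi(w)|=O(1/d)$. After scaling, the tolerance is $1/(V\Lambda d)=\Omega(n^{-7})$.

*Hard instances.* Consider the cube graph with edges $\{u,u^t\}$. Suppose that every edge is *owned* by one of its endpoints. Choose the entries $y(u,0)$ freely. Let $y(u,t)-y(u,t-1)$ be $+\frac12$ if $u$ owns $\{u,u^t\}$, and $-\frac12$ otherwise. Then (7) holds, and
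$$y(u,d)=y(u,0)+\mathrm{own}(u)-d/2,\tag{10}$$
where $\mathrm{own}(u)$ counts the edges owned by $u$. An average vertex owns $d/2$ edges. The adversary will make every inspected vertex own at most $d/4$.

Let $e(W)$ now count the cube edges inside $W$. We use two standard facts. The first is that $e(W)\le\frac12|W|\log_2|W|$ [14]. The second follows from Hall's theorem. Suppose that $A$ is disjoint from $W$, that $c$ is an integer, and that
$$e(W\cup A')-e(W)\le c|A'|\qquad\text{for all }A'\subseteq A.\tag{11}$$
Then the edges inside $W\cup A$ but not inside $W$ can be given to endpoints in $A$, with at most $c$ edges per vertex.

Put $K=2^{d/4}$ and $\psi(W)=e(W)-d|W|/4$. For $|W|\le K$, the first fact gives $\psi(W)\le-d|W|/8$. Call such a set $W$ *closed* if no superset of size at most $K$ has larger $\psi$. The empty set is closed.

The adversary answers $q\le K/(d+2)$ requests for entries of $y$. It maintains a closed set $W$, initially empty, with the following properties. Every edge meeting $W$ has an owner, and every edge leaving $W$ is owned by its outside endpoint. Each $u\in W$ has $\mathrm{own}(u)\le d/4$ and $y(u,0)=d/4$. These data fix all entries $y(u,t)$ with $u\in W$.

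When an entry at some $u\notin W$ is requested, the adversary chooses $W'\supseteq W+u$ of size at most $K$ to maximize $\psi$. This set is closed. Because $W$ is closed, (11) holds for $A=W'\setminus W$ and $c=d/4$. The resulting assignment agrees with the earlier one, since edges between $W$ and $A$ go to $A$. The adversary gives edges leaving $W'$ to their outside endpoints, sets $y(\cdot,0)=d/4$ on $A$, replaces $W$ by $W'$, and answers.

Each request lowers $\psi$ by at most $d/4$. Hence $-dq/4\le\psi(W)\le-d|W|/8$, and $|W|\le2q<K$ throughout. In particular, a choice of $W'$ always exists.

At the end, (11) holds for the complement $A$ of $W$ with $c=d/2+1$. If $|W\cup A'|\le K$, this follows from closedness. Otherwise $|A'|>K-2q\ge d|W|/2$, and counting endpoints gives
$$e(W\cup A')-e(W)\le\tfrac d2|A'|+\tfrac d2|W|\le\bigl(\tfrac d2+1\bigr)|A'|.$$
Complete the assignment accordingly, and set $y(u,0)=\theta$ for all $u\notin W$, where $\theta$ is either $0$ or $d/4$.

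The minimum of layer $0$ is then $\theta$. By (10), layer $d$ is at most $0$ on $W$ and at most $\theta+1$ elsewhere, so (9) holds. Both choices of $\theta$ thus give solutions with entries in $[-d,d]$ that agree with all the answers. Their games have $\Phi=0$ and $\Phi=1$, respectively. A value query costs four requests, so a correct algorithm needs more than $K/(4(d+2))=2^{\Omega(n)}$ queries. □

Next we show that tolerance is essential. The hard instances hide the end of a long random path, as in lower bounds for local search [1, 2]. The difference here is that supermodularity itself makes the endpoint unique.

**Theorem 10.** *For all large $n$, the following exist.*

*(a) A property $\Pi$ that is $(O(n),0,0)$-verifiable on the class of all supermodular games, but that requires $2^{\Omega(n)}$ queries to decide with probability $3/4$. The lower bound holds even for monotone games with integer values at most $80n^3$.*

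*(b) A solution concept $\Phi:\mathcal S_n\to[0,1]$ that is $(O(n),\varepsilon,\varepsilon2^{-O(n)})$-verifiable for every $\varepsilon\in(0,1]$, but that requires $2^{\Omega(n)}$ queries to compute with error less than $1/2$ and probability $3/4$.*

*Proof.* Take $T=2^d$ and $Y=1$. The system consists of (7) and
$$y(0^d,0)=1,\qquad y(u,0)=0\ \ (u\ne0^d),\qquad y(u,T)\ge0\ \ (\text{all }u).$$
In any solution, the last layer is a probability distribution. Call $u$ *marked* if its first bit is $1$. Let $\Pi(v)=1$ exactly when $\mathrm{dev}(v)=0$ and $y_v(u,T)=1$ for some marked $u$.

*Verification of $\Pi$.* If $\mathrm{dev}(v)>0$, the table is a certificate. Otherwise choose $u$ with $y_v(u,T)>0$, and add the two coalitions that determine this entry. In any supermodular game that agrees with these values, every other entry of the last layer is less than $1$. The chosen entry therefore decides $\Pi$.

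*Verification of $\Phi$.* With $\xi=2^{-4d}$, define
$$\Phi(v)=\chi(v)\cdot\max_{u\text{ marked}}\bigl[\,1-2^{d+2}(1-y_v(u,T))\,\bigr].$$
The certificate is $\mathcal T$ together with the two coalitions for a largest entry $y_v(u^*,T)$. Let $w$ be within $\delta=\varepsilon/(2\Lambda)$ of $v$ on the certificate. By (8), we may assume that $y_v$ and $y_w$ are $\xi$-solutions.

In each of them, the last layer has sum $1\pm O(2^{2d}\xi)$ and entries at least $-O(\xi)$. So for large $d$, both have an entry of at least $2^{-d-1}$ at $u^*$. All their other entries in that layer are then at most $1-2^{-d-2}$, and contribute nothing to the maximum. Therefore
$$|\Phi(v)-\Phi(w)|\le\Lambda\delta+2^{d+3}\delta\le\varepsilon.$$

*Hard instances.* Draw independent fair bits $r_1,\dots,r_T$. Let $u_0=0^d$, and obtain $u_t$ from $u_{t-1}$ by overwriting bit $t\bmod d$ with $r_t$. Set $y(u,t)=1$ if $u=u_t$, and $0$ otherwise. This is an integral solution, and both $\Pi(v^y)$ and $\Phi(v^y)$ equal the first bit of $u_T$. For $t\ge d$, the vertex $u_t$ consists of the bits $r_{t-d+1},\dots,r_t$ in some fixed order.

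Fix the coins of an algorithm that requests $q\le2^d/(2d)$ entries of $y$. Run it against a modified oracle, which answers the $i$th request $(u,t)$ truthfully if $t\le id$, and answers $0$ otherwise. In this run, the $i$th request depends only on $r_1,\dots,r_{(i-1)d}$. If $t>id$, then $u_t$ is uniform and independent of those bits, so the answer is wrong with probability $2^{-d}$.

The modified and true runs therefore coincide except with probability at most $q2^{-d}$. The output of the modified run is independent of $u_T$, because $qd\le T-d$. So the algorithm finds the first bit of $u_T$ with probability at most $1/2+q2^{-d}<3/4$. Since a value query costs four requests, both lower bounds follow. □

**Corollary 11.** *Theorem 6 is false without the assumption that $\mathcal K$ is convex, even for subclasses of $\mathcal S_n$.*

*Proof.* Let $V=80n^3$, and let $\mathcal K$ consist of the games in $\mathcal S_n$ whose values are multiples of $1/V$. Two such values within $1/(2V)$ of each other are equal. So $v\mapsto\Pi(Vv)$ is $(O(n),0,1/(2V))$-verifiable on $\mathcal K$, and Theorem 10(a) applies. □

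The same example can be carried over to matroids.

**Theorem 12.** *For all large $m$, there is an isomorphism-invariant property of $m$-element matroids with the following features. Both its presence and its absence have certificates that can be checked in polynomial time with $O(m^2)$ rank queries. Deciding it with probability $3/4$ requires $2^{\Omega(m^{1/5})}$ rank queries.*

*Proof.* Let $n$ be largest with $Vn(n+1)/2\le m$, where $V=80n^3$, and number the players $1,\dots,n$. Given a matroid, let $E_S$ be the union of its parallel classes whose sizes belong to $S\subseteq N$, with loops excluded. The game
$$v(S)=\mathrm{rk}(E_N)-\mathrm{rk}(E_{N\setminus S})$$
is supermodular and depends only on the isomorphism type of the matroid. Our property is that $\Pi(v)=1$. The ranks of singletons and pairs determine the sets $E_S$. The certificate of Theorem 10(a) then takes $O(n)$ further ranks, and it can be checked in polynomial time.

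For the lower bound, take a hard game $v^y$ from Theorem 10, and let $f(S)=v^y(N)-v^y(N\setminus S)$. This function is integral, monotone, and submodular, with $f(\emptyset)=0$ and $2\le f(\{i\})\le V$. By the standard construction of a matroid from such a function [9],
$$\mathrm{rk}(X)=\min_{S\subseteq N}\bigl(f(S)+|X\setminus(S\times\{1,\dots,V\})|\bigr)$$
is the rank function of a matroid on $N\times\{1,\dots,V\}$.

Because $f(\{i\})\le V$, the set $S\times\{1,\dots,V\}$ has rank $f(S)$. Because $f(\{i\})\ge2$, there are no loops or parallel pairs. Replace every element with first coordinate $i$ by $i$ parallel copies, and add loops to reach $m$ elements. The game of the resulting matroid is exactly $v^y$.

Each rank is the minimum of a submodular function on $N$, and so can be found with $\mathrm{poly}(n)$ queries to $v^y$ [21]. Theorem 10 now gives a lower bound of $2^{\Omega(n)}=2^{\Omega(m^{1/5})}$. □

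The hard solution concepts of Theorems 9 and 10(b) can also be turned into rules that choose an allocation in the core. Let $x'$ and $x''$ be the marginal vectors for fixed orderings in which player $a$ comes first and last, respectively, and allocate $(1-\Phi)x'+\Phi x''$. Adding the prefixes of the two orderings to a certificate shows that this rule is $(k+2n,\varepsilon+2\delta,\delta)$-verifiable in the maximum norm. In the scaled hard games, $x'_a$ and $x''_a$ do not depend on $y$, and by (5) they differ by at least $M(n-3)/V\ge1/10$. Both lower bounds thus apply to computing the allocation with error less than $1/20$.

The minimum and maximum in the proof of Theorem 9 agree only approximately. We leave open whether Corollary 7, which assumes an exact min–max formula, can be derandomized on supermodular games.

## 6 Deterministic Algorithms for Monotone Games

The games of Section 5 are monotone, but their certificates rely on supermodularity. If certificates must instead be valid among *all* monotone games, then randomness is unnecessary and exponentially small tolerance is harmless. The reason is that monotone games are closed under pointwise maxima and minima, so a quantile can take the place of the average in Lemma 5.

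**Theorem 13.** *Let $\mathcal K$ be a topologically closed class of bounded games that is closed under pointwise maximum and minimum. If $\Phi$ is $(k,\varepsilon,\delta)$-verifiable on $\mathcal K$, with $0<\delta\le1$, then a deterministic algorithm computes $\Phi$ to within $9\varepsilon$ using*
$$O(k\ell^2)=O\bigl(k^3(n+\log(4/\delta))^2\bigr)$$
*queries.*

*Proof.* Let $\rho=1/(4k)$. By Lemma 4, it suffices to give a one-query $\rho$-step for every split distribution $\mu$.

Each $\mathcal K_x$ is compact and closed under maximum and minimum, so it has a least game $f_x^-$ and a greatest game $f_x^+$. Define, pointwise,
$$f=\max_{A:\ \mu(A)\ge\rho}\ \min_{x\in A}f_x^-.$$
Then $f\in\mathcal K$, and every coalition $S$ satisfies
$$\Pr_x[f_x^-(S)\ge f(S)]\ge\rho,\qquad\Pr_x[f_x^-(S)>f(S)]<\rho.$$

We claim that some $S$ also satisfies $\Pr_x[f_x^+(S)<f(S)]\ge\rho$. Suppose not, and let $Q$ be a certificate for $f$ with $|Q|\le k$. With probability greater than $1-2k\rho=1/2$, we have $f_x^-\le f\le f_x^+$ throughout $Q$. For such an $x$, the game
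$$\min\bigl(\max(f,f_x^-),\,f_x^+\bigr)$$
belongs to $\mathcal K_x$ and agrees with $f$ on $Q$. By (1), the label $\lambda_x$ is within $2\varepsilon$ of $\Phi(f)$. These hypotheses form a cluster, contradicting the assumption that $\mu$ is split.

Query a coalition $S$ given by the claim. If $v(S)\ge f(S)$, discard the hypotheses with $f_x^+(S)<f(S)$. Otherwise, discard those with $f_x^-(S)\ge f(S)$. In either case the discarded hypotheses are all false, and they have probability at least $\rho$. □

The theorem applies to the class of all bounded monotone games. It also applies to the monotone games with values in $\{0,1\}$, where every exact certificate has tolerance $1/2$. On that class, any solution concept that is always determined by $k$ coalition values can be computed exactly with $O(k^3n^2)$ queries.

An independence system is such a game, with the dependent sets as the winning coalitions. Theorems 12 and 13 therefore give opposite answers to the question of Section 1. A good characterization that is valid for all independence systems always yields an algorithm with polynomially many queries. One that is valid for all matroids need not.
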